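# The Low-Degree Conjecture is False at Noise Rate $1-n^{-o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-degree conjecture predicts that if a permutation-invariant distribution on graphs has bounded degree-$D$ advantage against $G(n,1/2)$, then its noisy version cannot be detected in time $n^{D/\mathrm{polylog}(n)}$. The counterexamples of Buhai, Hsieh, Jain and Kothari and of Mao tolerate a small constant rate of noise. We ask how much noise a counterexample can survive. Let $\rho$ be the probability that an edge is *not* resampled.

We show that the conjecture is false for every $\rho=n^{-o(1)}$. Moreover, for each fixed power of $\log n$ in its running time, it is false for some $\rho=n^{-\Omega(1)}$. Our distinguisher runs in subexponential time and uses repeated interpolation against BCH codes.

We also prove that no counterexample exists when $\rho^2\le(4-\delta)\ln n/n$. In this range, every permutation-invariant distribution with bounded advantage at degree $\ln^4 n$ becomes $o(1)$-close to $G(n,1/2)$ in total variation. The constant $4$ in this statement is optimal.

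## 1 Introduction

Many predictions of average-case hardness rest on comparing the low-degree moments of a *planted* distribution with those of a *null* distribution. We study this method for graphs. We write a graph as a symmetric $n\times n$ matrix with zero diagonal and $\pm1$ entries elsewhere. The null distribution $Q_n$ is uniform.

**Definition 1.1 (Low-degree advantage).** For a distribution $P_n$ on graphs, let
$$\mathsf{Adv}_{\le D}(P_n,Q_n)=\max_{p}\frac{\mathbb E_{P_n}p-\mathbb E_{Q_n}p}{\sqrt{\mathrm{Var}_{Q_n}p}},$$
where $p$ ranges over nonconstant multilinear polynomials of degree at most $D$.

The advantage is zero exactly when $P_n$ is *$D$-wise uniform*, that is, when any $D$ edges are independent and unbiased.

**The role of noise.** Gaussian elimination detects some distributions with zero advantage. For this reason, Hopkins [Hop18] conjectured hardness only after noise is added. The operator $T_{1-\rho}$ independently keeps each edge with probability $\rho$ and resamples it otherwise. We call $\rho$ the *correlation*.

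**Conjecture 1.2 (The low-degree conjecture at correlation $\rho$).** *Let $P_n$ be invariant under relabeling by $S_n$, with $\mathsf{Adv}_{\le D}(P_n,Q_n)=O(1)$. Then, for some constant $C$, no algorithm running in time $n^{D/\log^Cn}$ distinguishes $T_{1-\rho}P_n$ from $Q_n$ with probability $1-o(1)$.*

The original conjecture asserts this for every constant $\rho<1$. The assertion becomes weaker as $\rho$ decreases.

**Known counterexamples.** Holmgren and Wein [HW21] used error-correcting codes to show that symmetry is necessary. Buhai, Hsieh, Jain and Kothari [BHJK25] refuted the symmetric conjecture, with polynomial $D$ and a quasi-polynomial distinguisher. Mao [Mao26] obtained a polynomial-time distinguisher with polylogarithmic $D$. The analyses in [BHJK25, Mao26] both take $\rho$ to be a constant close to $1$, because they use blocks of $\Theta(\log n)$ edges that escape the noise entirely.

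**Known positive results.** At constant noise, vanishing advantage implies closeness in total variation for symmetric Boolean vectors [HKK+26] and for orthogonally invariant matrices [CL26b]. There is a similar result for certain planted subgraphs of sparse random graphs [CL26a]. These theorems do not cover general $S_n$-invariant distributions on graphs.

**Does more noise repair the conjecture?** It is natural to hope that algebraic algorithms stop working once $\rho\to0$. Such a repair would cost little. Many applications locate a threshold only up to a factor $n^{o(1)}$ in signal strength, and for these the conjecture at some $\rho=n^{-o(1)}$ would suffice. We show that this repair fails.

### 1.1 Our Results

**Theorem 1.3 (Counterexamples at vanishing correlation; see Theorem 2.1).** *In each case below, there are an integer $D=D(n)$ and an $S_n$-invariant $P_n$ with $\mathsf{Adv}_{\le D}(P_n,Q_n)=0$, such that a deterministic algorithm, given $\rho$, distinguishes $T_{1-\rho}P_n$ from $Q_n$ with probability $1-o(1)$ in the stated time.*

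1. *If $\rho=n^{-o(1)}$, the time is $n^{D/(\log n)^{\omega(1)}}$. Thus Conjecture 1.2 is false for every such $\rho$.*
2. *If $\rho=n^{-\alpha}$ for a small enough constant $\alpha>0$, the time is $n^{D/(\log n)^{1/(1600\alpha)}}$.*
3. *If $\rho\ge2^{-\sqrt{\log n}}$, the time is $n^{D^{1-\Omega(1)}}$.*

So the correlation must be polynomially small for the conjecture to hold. Our second result shows that a polynomially small correlation is enough.

**Theorem 1.4 (A sharp threshold against all tests).** *Fix $\delta\in(0,1)$.*

1. *Let $\rho^2\le(4-\delta)\ln n/n$. Every $S_n$-invariant $P_n$ with $\mathsf{Adv}_{\le D}(P_n,Q_n)=O(1)$ for some $D\ge\ln^4n$ satisfies $d_{\rm TV}(T_{1-\rho}P_n,Q_n)=o(1)$.*
2. *Let $\rho^2\ge(4+\delta)\ln n/n$. Some $S_n$-invariant, $\lfloor\delta n/10\rfloor$-wise uniform $P_n$ satisfies $d_{\rm TV}(T_{1-\rho}P_n,Q_n)=1-o(1)$.*

Part 1 proves Conjecture 1.2 in its range, with $C=5$. Indeed, if $D<\ln^4n$, the algorithm can read only $O(1)$ edges, which is useless as $\rho\to0$.

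Wu, Xu and Yu [WXY23] found the same threshold for testing correlation between two unlabeled Gaussian matrices. Their signal has independent entries, whereas ours is constrained only through its low-degree moments. Like them, we use a truncated second moment. The new ingredient is a pair of tail bounds for the overlap of two relabeled graphs, which need only a bound on spectral norms.

**Codes of nearly minimal degree.** A nonconstant polynomial that maps $\mathbb F_q$ into $\mathbb F_2$ has degree at least $q/2$. For Theorem 1.3 we take independent polynomials $f_1,\dots,f_r$ of this kind whose degrees barely exceed $q/2$. These are codewords of a BCH code.

A polynomial $p$ of degree $\Delta\gg r$ can vanish to order almost $\Delta/2$ on all of $\mathbb F_2^r$. This already accounts for almost all the zeros that $p(f_1,\dots,f_r)$ can have. A little extra vanishing, placed using very noisy data, therefore forces $p(f_1,\dots,f_r)=0$. Our algorithm accumulates such identities. On a null input it eventually derives $1=0$.

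The codewords satisfy short parity checks, so the graph contains only linear hashes of the vectors $(f_1(a),\dots,f_r(a))$. A sumset inequality shows that the code has large rank on every large set of positions. This makes the hashes $D$-wise uniform for some $D$ much larger than $r$, while the algorithm takes time $n^{O(r)}$.

Weighted multiplicities come from Koetter and Vardy [KV03], and multivariate interpolation from Parvaresh and Vardy [PV05]. Higher-order vanishing has also been used to distinguish noiseless Goppa codes [HeW25, GIJS26]. As in [BHJK25], we place the code between a few anchor vertices and many others.

### 1.2 Discussion

Our distinguisher is slower than those of [BHJK25, Mao26]. The improvement is in the noise it tolerates. The test in Theorem 1.4(2) is exhaustive search, and it does not refute Conjecture 1.2.

The remaining case is $\rho=n^{-\alpha}$ with fixed $\alpha<1/2$. Theorem 1.3(2) shows that any valid constant $C$ must grow at least like $1/\alpha$ as $\alpha\to0$. We do not know whether a finite $C$ exists.

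## 2 Low-Degree Conjecture vs Repeated Interpolation

In this section we prove Theorem 1.3. We write $\log$ for $\log_2$ and assume throughout that $n$ is large.

**Theorem 2.1.** *There is a constant $\alpha_0>0$ with the following property. Let $(\log n)^{-1/2}\le\alpha\le\alpha_0$ and*
$$\Gamma=(2\alpha^2\log n)^{1/(800\alpha)}.$$
*There are an $S_n$-invariant $P_n$ and an integer $D\in[n^{2\alpha},n^{5\alpha}]$ such that:*

- ***Low-degree indistinguishability:*** *$\mathsf{Adv}_{\le D}(P_n,Q_n)=0$.*
- ***Detection after noise:*** *a deterministic algorithm, given $\lceil\alpha\log n\rceil$, runs in time $n^{D/\Gamma}$ and distinguishes $T_{1-\rho}P_n$ from $Q_n$ with error $O(1/n)$, for every $\rho\ge n^{-\alpha}$.*

Note that
$$\Gamma\ge(\log n)^{1/(1600\alpha)}\ \text{ if }\alpha\ge(\log n)^{-1/4},\qquad \Gamma\ge2^{(\log n)^{1/4}/800}\ \text{ otherwise.}\tag{1}$$
Parts 1 and 2 of Theorem 1.3 follow by taking $\alpha=\max\{\log_n(1/\rho),(\log n)^{-1/2}\}$. For part 3, take $\alpha=(\log n)^{-1/2}$, so that $\Gamma=n^{\alpha/800}\ge D^{1/4000}$.

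**Parameters.** We assume $\alpha_0\le1/100$ and set
$$k=\lceil\alpha\log n\rceil,\qquad \ell=20k,\qquad m=\lfloor\log n\rfloor-1,\qquad q=2^m,\qquad t=\Big\lfloor\frac m{21k}\Big\rfloor,$$
$$s=\Big\lfloor\frac t4\log\frac kt\Big\rfloor,\qquad G=2^s,\qquad K=2^kG,\qquad b=32\cdot4^k\lceil\log n\rceil,\qquad r=2KGb\lceil\log n\rceil .$$
Then $1/(50\alpha)\le t\le1/(21\alpha)$, so $k/t\ge21\alpha^2\log n\ge21$. It follows that $\frac t8\log\frac kt\le s\le\frac k4$ and $\frac k{2s}\ge(k/t)^{1/4}$. Using also $k\ge\sqrt{\log n}$, we get
$$\Big(\frac k{2s}\Big)^t\ge G\ge\Gamma^2,\qquad n^{2\alpha}\le r\le2^{4k},\qquad rG\le n^{5\alpha},\qquad 2^{-\ell}\le r^{-5}.\tag{2}$$

### 2.1 Preliminaries on BCH Codes

We identify functions on $\mathbb F_q$ with polynomials of degree less than $q$. Call an $m$-bit integer *sparse* if any two ones in its binary expansion are at cyclic distance at least $\ell$.

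**Definition 2.2 (The code).** Let $W$ be the $\mathbb F_q$-span of the monomials $X^e$ with $e$ sparse. Let $\mathcal C$ be the $\mathbb F_2$-space of all $f\in W$ with $f(\mathbb F_q)\subseteq\mathbb F_2$.

**Lemma 2.3.** *The code $\mathcal C$ spans $W$ over $\mathbb F_q$. Every $f\in\mathcal C$ has degree at most $(1/2+r^{-5})q$. If $f\in\mathcal C$ is nonconstant, then its derivative $f'$ is nonzero.*

*Proof.* Squaring the function $X^e$ shifts the bits of $e$ cyclically. Hence $\mathrm{Tr}(\beta h)\in\mathcal C$ for all $\beta\in\mathbb F_q$ and $h\in W$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. For trace-dual bases $(\beta_i)$ and $(\beta_i^*)$ we have $h=\sum_i\beta_i^*\mathrm{Tr}(\beta_ih)$. This proves the first claim.

A sparse integer is at most $\frac q2\sum_{j\ge0}2^{-j\ell}\le(1/2+2^{-\ell})q$, which gives the second claim.

If $f'=0$, then $f=h^2$ for a polynomial $h$. Since $f$ takes values in $\mathbb F_2$, the two agree on $\mathbb F_q$. Both have degree less than $q$, so $h=h^2$ and $f$ is constant. ∎

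For subspaces $U,V$ of a commutative algebra, $UV$ denotes the span of all products $uv$. The next lemma is the linear form of Petridis's proof of Plünnecke's inequality [Pet12]; see also [Lec14].

**Lemma 2.4.** *Let $V\ne0$ and $U$ be finite-dimensional subspaces. Choose a nonzero subspace $M\subseteq V$ that minimizes $\kappa=\dim(MU)/\dim M$. Then $\dim(MU^j)\le\kappa^j\dim M$ for all $j\ge1$.*

*Proof.* It suffices to show $\dim(MUH)\le\kappa\dim(MH)$ for every finite-dimensional $H$. Add the vectors $h_1,h_2,\dots$ of a basis of $H$ one at a time, and let
$$M_i=\Big\{x\in M: xh_i\in\sum_{j<i}Mh_j\Big\}.$$
Step $i$ increases $\dim(MH)$ by exactly $\dim M-\dim M_i$. Since $M_iUh_i\subseteq\sum_{j<i}MUh_j$, it increases $\dim(MUH)$ by at most $\dim(MU)-\dim(M_iU)$. By minimality, this is at most $\kappa(\dim M-\dim M_i)$. ∎

**Lemma 2.5 (Large sets have large rank).** *If $A\subseteq\mathbb F_q$ and $|A|\ge K$, then $\dim_{\mathbb F_2}\mathcal C|_A\ge G$.*

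*Proof.* Suppose not. By Lemma 2.3, $\dim W|_A<G$. As long as some nonzero function in $W|_A$ has support smaller than $2^k$, delete that support from $A$. Each deletion lowers the dimension, so fewer than $2^kG=K$ points are deleted. We are left with a nonempty $A$ such that $\dim W|_A<G$ and every nonzero element of $W|_A$ has support of size at least $2^k$. From now on all functions are restricted to $A$.

For $1\le j\le t$, let
$$y_j=X^{2^{(j-1)(k+\ell)}},\qquad U_j=\mathrm{span}\{1,y_j,y_j^2,y_j^4,\dots,y_j^{2^{k-1}}\}.$$
Put $V_j=U_1\cdots U_j$, and let $V_0$ be the constants. The exponents in $V_j$ have at most one nonzero bit in each of $j$ windows of length $k$. Since $t(k+\ell)\le m$, these windows are cyclically separated by at least $\ell$ positions. Thus $V_j\subseteq W|_A$.

Apply Lemma 2.4 to $V_{j-1}$ and $U_j$, and pick a nonzero $x\in M$. The space $MU_j^s$ contains $xy_j^e$ for each $e<2^k$ with exactly $s$ ones. These functions are independent, because $y_j$ is injective and $x$ is nonzero on at least $2^k$ points. Therefore
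$$(k/s)^s\le\binom ks\le\kappa^s\dim M\le(2\kappa)^s.$$
By minimality, $\dim V_j\ge\kappa\dim V_{j-1}\ge\frac k{2s}\dim V_{j-1}$. Now (2) gives $\dim V_t\ge G$, a contradiction. ∎

### 2.2 Low-Degree Indistinguishability

Let $\Omega=\mathbb F_q\times[b]$, so that $|\Omega|\le n^{3/2}$. A *key of width $r$* is a family of vectors $\varphi_{a,i}\in\mathbb F_2^r$ indexed by $\Omega$. It defines a random word as follows. Draw $f_1,\dots,f_r$ independently and uniformly from $\mathcal C$, and set
$$z_a=(f_1(a),\dots,f_r(a)),\qquad x_{a,i}=\langle\varphi_{a,i},z_a\rangle .$$
Every parity of $x$ is a linear function of the $f_j$, so it is either unbiased or identically zero.

**Lemma 2.6.** *One can deterministically compute, in time $n^{O(r)}$, a key of width $r$ whose word is $D$-wise uniform, where $rG/(\log n)^{O(1)}\le D\le rG$. The implied constants are absolute.*

*Proof.* We find a narrower key by search and then combine copies of it.

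*A narrow key.* Let $r_0=r/G=2Kb\lceil\log n\rceil$ and $D_0=KGb$. Choose a uniformly random key of width $r_0$. Fix a nonempty $S\subseteq\Omega$, and let $A$ be its projection to $\mathbb F_q$. The vectors $u_a=\sum_{i:(a,i)\in S}\varphi_{a,i}$, for $a\in A$, are independent and uniform.

The parity over $S$ vanishes identically exactly when each of the $r_0$ coordinates of $(u_a)_{a\in A}$ is orthogonal to $\mathcal C|_A$. This has probability $2^{-r_0\dim\mathcal C|_A}$. If $|A|<K$, then $|S|<Kb$, and the dimension is at least $1$ because $1\in\mathcal C$. Otherwise the dimension is at least $G$, by Lemma 2.5. So the expected number of vanishing parities of size at most $D_0$ is at most
$$n^{3Kb/2}\,2^{-r_0}+n^{3D_0/2}\,2^{-r_0G}<1.$$
Each bad event is a linear system in the bits of the key, so its conditional probabilities can be computed by Gaussian elimination. The method of conditional expectations now finds a key with a $D_0$-wise uniform word, in time $n^{O(D_0)}\le n^{O(r)}$.

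*Combining copies.* By [GUV09], for every input length $j$ and every $s\le j/2$, there is an explicit extractor for min-entropy $2s$, with error $1/4$, seed length $O(\log j)$ and $s$ output bits. Taking $j=\lceil\log|\Omega|\rceil$ gives each $\omega\in\Omega$ a nonempty set $\mathcal N(\omega)\subseteq[G]$ of at most $w=(\log n)^{O(1)}$ neighbors. Any $G^2$ elements of $\Omega$ together have at least $G/2$ neighbors.

Take independent copies $x^{(1)},\dots,x^{(G)}$ of the narrow word, and let $x_\omega=\sum_{e\in\mathcal N(\omega)}x^{(e)}_\omega$. This is the word of a key of width $r$. Set
$$D=\Big\lfloor\frac{D_0G}{2w}\Big\rfloor=\Big\lfloor\frac{rG}{4w\lceil\log n\rceil}\Big\rfloor .$$
Let $1\le|S|\le D$. We claim that some $e\in[G]$ has between $1$ and $D_0$ neighbors in $S$. This is clear if $|S|\le D_0$. Otherwise $|S|>D_0\ge G^2$, so $S$ has at least $G/2$ neighbors. One of them is adjacent to at most $2w|S|/G\le D_0$ elements of $S$.

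The copy $x^{(e)}$ then contributes an unbiased bit to the parity over $S$, independently of the other copies. ∎

**Definition 2.7 (Planted distribution $P_n$).**

1. Sample the word $x$ using the key from Lemma 2.6.
2. Designate $b$ vertices as *anchors*, and label $q$ other vertices by the elements of $\mathbb F_q$.
3. Give the edge between anchor $i$ and vertex $a$ the value $(-1)^{x_{a,i}}$. Sample all other edges independently and uniformly.
4. Relabel the vertices by a uniformly random permutation.

This distribution is $S_n$-invariant. It is $D$-wise uniform conditional on the permutation, so $\mathsf{Adv}_{\le D}(P_n,Q_n)=0$.

### 2.3 The Distinguishing Algorithm

Let $R=\mathbb F_2[Z_1,\dots,Z_r]$, and let $R_d$ be the space of polynomials of total degree at most $d$. For $z\in\mathbb F_2^r$, the ideal $\mathfrak m_z^\nu$ consists of the polynomials that vanish to order at least $\nu$ at $z$.

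Put $g=r^5$, which is even. A subspace $I\subseteq R_{3r^6}$ is *closed* if $Z_ip\in I$ for every $i$ and every $p\in I$ of degree less than $3r^6$. Write
$$h_I(d)=\dim R_d/(I\cap R_d).$$

**Lemma 2.8.**

1. *The map $R_{2\nu+r}\to\bigoplus_{z\in\mathbb F_2^r}R/\mathfrak m_z^\nu$ is onto. Consequently, $\sum_z\dim R/(I+\mathfrak m_z^\nu)\le h_I(2\nu+r)$.*
2. *If $I$ is closed and $r^6\le d\le2r^6$, then $h_I(d+3g)\le e^3h_I(d)$.*

*Proof.* (1) The map from all of $R$ is onto by the Chinese remainder theorem. The ring $R$ is spanned by the products $\prod_iZ_i^{\epsilon_i}(Z_i^2+Z_i)^{e_i}$ with $\epsilon_i\in\{0,1\}$. Those with $\sum e_i\ge\nu$ map to zero, and the others lie in $R_{2\nu+r}$. For the consequence, the induced map onto $\bigoplus_zR/(I+\mathfrak m_z^\nu)$ kills $I\cap R_{2\nu+r}$.

(2) Fix a graded monomial order. Then $h_I(j)$ counts the monomials of degree at most $j$ that are not leading monomials of elements of $I$. Up to degree $3r^6$, these monomials are closed under division.

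Add a slack coordinate, so that they form a set $\mathcal E_j$ of vectors in $\mathbb N^{r+1}$ with coordinate sum $j$. Lowering a positive coordinate sends $\mathcal E_{j+1}$ into $\mathcal E_j$. Hence, for $j<3r^6$,
$$(j+1)h_I(j+1)=\sum_{v\in\mathcal E_{j+1}}\sum_iv_i\le\sum_{v\in\mathcal E_j}\sum_i(v_i+1)=(j+r+1)h_I(j).$$
Iterating gives $h_I(d+3g)\le(1+r/d)^{3g}h_I(d)\le e^3h_I(d)$. ∎

The algorithm maintains a closed space $I$. To *add* polynomials means to replace $I$ by the smallest closed space containing both $I$ and them. There are two kinds of steps.

**Interpolation step at $(d,L)$.** Here $L\subseteq\mathbb F_2^r$, and $d\in[r^6,2r^6]$ is a multiple of $g$. Let $\nu=d/2+g$. For $d<\Delta\le d+g$, let $\mu_\Delta=\lfloor\Delta/2\rfloor-r$ and
$$\mathcal S_\Delta=\{p\in R_\Delta:\ p\in\mathfrak m_z^{\mu_\Delta}\text{ for all }z\in\mathbb F_2^r,\ \text{ and }\ p\in I+\mathfrak m_z^\nu\text{ for all }z\in L\}.$$
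Compute all the spaces $\mathcal S_\Delta$ from the current $I$, and then add them.

**Square-root step.** Find all pairs $p_0,p_1\in R_{r^6}$ with $p_0^2+Z_1p_1^2\in I$, and add both members of every pair. In characteristic two, this condition is linear.

On input $Y$, the algorithm does the following for every ordered tuple $(v_1,\dots,v_b)$ of distinct vertices.

1. Split the other vertices into $r^3$ *batches* by their residue modulo $r^3$. For each batch, form the list $L$ of all $z\in\mathbb F_2^r$ such that, for some vertex $u$ in the batch and some $a\in\mathbb F_q$,
$$\sum_{i=1}^b(-1)^{\langle\varphi_{a,i},z\rangle}\,Y_{v_iu}\ge2^{-k-1}b.\tag{3}$$
2. Start from $I=\{0\}$ and run $4r\lceil\log n\rceil$ rounds. Each round performs interpolation steps at $d=r^6,r^6+g,\dots,2r^6$, each with the list of a new batch. It ends with one square-root step.
3. If $1\notin I$ at the end, output "planted".

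If no tuple leads to "planted", the algorithm outputs "null". There are enough batches, since $4r(r+1)\lceil\log n\rceil\le r^3$.

**Lemma 2.9 (Planted case).** *If $\rho\ge n^{-\alpha}$ and $Y\sim T_{1-\rho}P_n$, the algorithm outputs "planted" with probability $1-O(1/n)$.*

*Proof.* Consider the tuple of true anchors. The following three events hold together with probability $1-O(1/n)$.

- *The polynomial $f_1$ is nonconstant.* Indeed, $\mathcal C$ contains all $\mathrm{Tr}(\beta X)$, so $|\mathcal C|\ge q>n/4$.
- *Each batch contains at least $q/(2r^3)$ vertices labeled by $\mathbb F_q$.* Each count is hypergeometric with mean $(1-o(1))q/r^3\ge n^{0.8}$.
- *For every $a$, inequality (3) holds for $z=z_a$ and the vertex labeled $a$.* Given the noiseless graph, the sum has independent terms and mean $\rho b\ge2^{-k}b$. By Hoeffding's inequality, (3) fails with probability at most $\exp(-4^{-k}b/8)\le n^{-4}$.

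Assume these events, and write $p(f)=p(f_1,\dots,f_r)\in\mathbb F_q[X]$. We show by induction that $p(f)=0$ for every $p\in I$. This implies $1\notin I$. The property is preserved by sums and by multiplication by variables, so only the two kinds of steps need checking.

Let $p\in\mathcal S_\Delta$. Then $p(f)$ vanishes to order at least $\mu_\Delta$ at every $a\in\mathbb F_q$. Whenever $z_a\in L$, the induction hypothesis shows that it vanishes to order at least $\nu\ge\mu_\Delta+g/2$. Counted with multiplicity, it therefore has at least
$$\mu_\Delta q+\frac g2\cdot\frac q{2r^3}\ge\Big(\frac\Delta2-r-1+\frac{r^2}4\Big)q$$
zeros. By Lemma 2.3, its degree is at most $\Delta(1/2+r^{-5})q\le(\Delta/2+3r)q$, which is smaller. So $p(f)=0$.

In a square-root step we have $p_0(f)^2+f_1p_1(f)^2=0$. Differentiating gives $f_1'\,p_1(f)^2=0$. Since $f_1'\ne0$, we get $p_1(f)=0$, and then $p_0(f)=0$. ∎

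**Lemma 2.10 (Null case).** *If $Y\sim Q_n$, the algorithm outputs "null" with probability at least $1-1/n$.*

*Proof.* Fix the tuple. The lists depend on disjoint sets of edges, so they are independent. By Hoeffding's inequality, a fixed $z$ belongs to a given list with probability at most $nq\cdot n^{-4}\le n^{-2}$.

Suppose an interpolation step turns $I$ into $I'$. Let
$$c=\sum_{z\in L}\dim R/(I+\mathfrak m_z^\nu).$$
Since $L$ is independent of $I$ and $2\nu+r\le d+3g$, Lemma 2.8 gives $\mathbb E[c\mid I]\le e^3n^{-2}h_I(d)$.

Fix $\Delta$, and let $\mathcal B\subseteq R_\Delta$ be the space defined by the conditions $p\in\mathfrak m_z^{\mu_\Delta}$ alone. As $2\mu_\Delta+r<\Delta$, Lemma 2.8(1) gives $\mathcal B+R_{\Delta-1}=R_\Delta$. The space $\mathcal S_\Delta$ has codimension at most $c$ in $\mathcal B$. Therefore
$$h_{I'}(\Delta)-h_{I'}(\Delta-1)\le\dim R_\Delta/(\mathcal S_\Delta+R_{\Delta-1})\le c.$$
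Summing over $\Delta$ and using $I\subseteq I'$, we obtain
$$\mathbb E[h_{I'}(d+g)\mid I]\le(1+e^3gn^{-2})\,h_I(d).\tag{4}$$

Now suppose a square-root step turns $I$ into $I'$. The pairs it finds form a subspace of $R_{r^6}\oplus R_{r^6}$ of codimension at most $h_I(2r^6+1)$. This subspace lies in $(I'\cap R_{r^6})\oplus(I'\cap R_{r^6})$. Hence
$$2h_{I'}(r^6)\le h_I(2r^6+1)\le h_I(2r^6+g).\tag{5}$$

By (4) and (5), each round multiplies $\mathbb E\,h_I(r^6)$ by at most $\frac12(1+e^3gn^{-2})^{r+1}\le\frac23$. Initially $h_I(r^6)=\binom{r^6+r}r\le n^r$. At the end, therefore,
$$\Pr[1\notin I]\le\mathbb E\,h_I(r^6)\le n^r(2/3)^{4r\log n}\le n^{-1.3r}.$$
A union bound over the at most $n^b\le n^r$ tuples completes the proof. ∎

### 2.4 Finishing the Proof

*Proof of Theorem 2.1.* It remains to bound the running time and $D$. The key takes time $n^{O(r)}$ to compute. There are at most $n^r$ tuples, and each step is linear algebra in dimension $n^{O(r)}$. The total time is thus $n^{O(r)}$.

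By Lemma 2.6 and (2), $D/r\ge\Gamma^2/(\log n)^{C_1}$ for an absolute constant $C_1$. By (1), we can choose $\alpha_0$ so small that $\Gamma\ge(\log n)^{C_1+1}$. Then $D/\Gamma\ge r\log n$, so the time is at most $n^{D/\Gamma}$. Finally, $n^{2\alpha}\le r\le D\le rG\le n^{5\alpha}$. ∎

## 3 Low-Degree Conjecture vs Polynomially Small Correlation

In this section we prove Theorem 1.4. Write
$$N=\binom n2,\qquad\langle A,B\rangle=\sum_{i<j}A_{ij}B_{ij},\qquad B^\pi_{ij}=B_{\pi(i)\pi(j)}.$$
We use $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1 The Overlap of Two Relabeled Graphs

Fix a constant $C_0$ and graphs $A,B$ with $\|A\|,\|B\|\le C_0\sqrt n$. Let $X=\langle A,B^\pi\rangle$ for a uniformly random $\pi\in S_n$. All estimates below are uniform in $A$ and $B$.

**Fact 3.1 (Carlen, Lieb and Loss [CLL06]).** *For a nonnegative $m\times m$ matrix $F$ and a uniform $\tau\in S_m$,*
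$$\mathbb E\prod_jF_{j\tau(j)}\le\prod_j\Big(\frac1m\sum_kF_{jk}^2\Big)^{1/2}.$$

Let $c$ be a real $m\times m$ matrix with entries in $[-M,M]$. Apply the fact to $F_{jk}=e^{\theta c_{jk}}$, and use $e^u\le1+u+u^2e^{|u|}/2$. This gives
$$\ln\mathbb E\exp\Big(\theta\sum_jc_{j\tau(j)}\Big)\le\frac\theta m\sum_{j,k}c_{jk}+\frac{\theta^2}m\,e^{2|\theta|M}\|c\|_F^2.\tag{6}$$

**Lemma 3.2 (Moderate overlaps).** *For every integer $\sigma$ with $\ln^2n\le\sigma\le10^{-6}n$,*
$$\Pr[|X|\ge8\sigma n]\le n^{-100\sigma}.$$

*Proof.* For a partition $[n]=I\sqcup J$, let $X_{I,J}$ be the contribution to $X$ of the edges across it. Its average over all partitions is $X/2$, and $|X_{I,J}|\le n^2$. So if $|X|\ge8\sigma n$, at least a $1/n$ fraction of partitions have $|X_{I,J}|\ge3\sigma n$. It therefore suffices to bound the probability of the latter event by $2n^{-150\sigma}$, for a fixed partition with $|I|\le n/2$.

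Write $X_{I,J}=\sum_{j\in J}c_{j\pi(j)}$, where
$$c_{jk}=\sum_{i\in I}A_{ij}B_{\pi(i)k}\qquad(j\in J,\ k\notin\pi(I)).$$
Let $M=n/\ln n+800\sigma$. Call $j$ *heavy* if $|c_{j\pi(j)}|>M$, and *light* otherwise. Each term is at most $n$ in absolute value. Thus either the light terms sum to at least $2\sigma n$ in absolute value, or there are at least $\sigma$ heavy indices.

*Light terms.* Condition on $\pi|_I$. The matrix $c$ is a product of submatrices of $A$ and $B$, so $\|c\|=O(n)$ and $\|c\|_F^2=O(n^3)$. Obtain $c'$ from $c$ by zeroing the entries that exceed $M$ in absolute value. Then
$$\Big|\sum_{j,k} c'_{jk}\Big|\le n\|c\|+\|c\|_F^2/M=O(n^2\ln n).$$
Apply (6) to $c'$ with $\theta=\pm100\ln n/n$. The right side is $O(\ln^2n)\cdot n^{160000\sigma/n}$. The last factor is $O(1)$ when $\sigma\le n/\ln n$, and it is at most $n^{0.16}$ in any case. So the right side is $o(\sigma\ln n)$. By Markov's inequality, the light terms reach $2\sigma n$ in absolute value with probability at most $n^{-150\sigma}$.

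*Heavy indices.* If there are $\sigma$ of them, then some $S\subseteq J$ of size $\sigma$ and some signs $\xi_j$ satisfy $\sum_{j\in S}\xi_jc_{j\pi(j)}\ge\sigma M$. There are at most $(2n)^\sigma$ choices of $S$ and $\xi$.

Fix one choice, and this time condition only on $\pi|_S$. The sum equals $\sum_{i\notin S}c^*_{i\pi(i)}$, where
$$c^*_{ik}=\mathbf 1[i\in I]\sum_{j\in S}\xi_jA_{ij}B_{k\pi(j)}\qquad(i\notin S,\ k\notin\pi(S)).$$
This matrix has entries bounded by $\sigma$, norm $O(n)$ and rank at most $\sigma$. In particular, $\|c^*\|_F^2=O(\sigma n^2)$.

Take $\theta=200\ln n/M$, so that $e^{2\theta\sigma}\le\sqrt n$. The right side of (6) is then $O(\ln^2n)+O(\sigma\ln^4n/\sqrt n)=o(\sigma\ln n)$. Markov's inequality bounds the probability for this choice by $n^{-(200-o(1))\sigma}$. The union bound gives at most $n^{-150\sigma}$. ∎

For large overlaps we need the correct constant in the exponent. We use the conditioning argument known as correlation rounding [BRS11].

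**Lemma 3.3 (Large overlaps).** *Uniformly over $x\in[0,1]$,*
$$\Pr[X\ge xN]\le\exp\big(-(\sqrt x-o(1))\,n\ln n\big).$$

*Proof.* Let $\pi$ now be uniform on the set $\mathcal E$ of permutations with $X\ge xN$, which we may assume is nonempty. We bound its entropy $H(\pi)=\ln|\mathcal E|$.

Reveal $\pi$ at independent uniformly random vertices, one at a time. The average conditional entropy of $\pi(i)$ stays in $[0,\ln n]$. Each step decreases it by the average conditional mutual information between two coordinates. Hence there is a set $S$ with $|S|\le\sqrt n$ such that
$$\frac1{n^2}\sum_{i,j}I\big(\pi(i);\pi(j)\ \big|\ \pi|_S\big)\le\frac{\ln n}{\sqrt n}.$$
Let $\Theta_{ik}=\Pr[\pi(i)=k\mid\pi|_S]$. By Pinsker's and Jensen's inequalities,
$$2xN\le\mathbb E[2X\mid\pi|_S]\le\mathrm{tr}(A\Theta B\Theta^\top)+\zeta,$$
where $\zeta\ge0$ and $\mathbb E\zeta=o(n^2)$.

Split $\Theta=\Theta'+\Theta''$, where $\Theta'$ keeps the entries that are at least $1/\ln n$. Let $w_i$ be the sum of row $i$ of $\Theta'$, and let $w=\sum_i w_i$. The rows of $\Theta$ sum to $1$, so $\|\Theta'\|_F^2\le n$ and $\|\Theta''\|_F^2\le n/\ln n$. For any matrices $U,V$,
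$$|\mathrm{tr}(AUBV^\top)|\le\|A\|\,\|B\|\,\|U\|_F\|V\|_F .$$
The terms involving $\Theta''$ therefore contribute $o(n^2)$. The remaining term is at most $w^2$, since the entries of $A$ and $B$ are bounded by $1$. Thus $2xN\le w^2+\zeta+o(n^2)$, which gives $\mathbb Ew\ge(\sqrt x-o(1))n$.

Row $i$ of $\Theta'$ has at most $\ln n$ nonzero entries. So row $i$ of $\Theta$ has entropy at most $\ln2+\ln\ln n+(1-w_i)\ln n$. By subadditivity,
$$\ln|\mathcal E|\le|S|\ln n+O(n\ln\ln n)+(n-\mathbb Ew)\ln n\le(1-\sqrt x+o(1))\,n\ln n.$$
Subtracting $\ln n!$ proves the lemma. ∎

### 3.2 Statistical Indistinguishability

*Proof of Theorem 1.4(1).* Further noise fixes $Q_n$ and cannot increase total variation distance. We may therefore assume $\rho^2=(4-\delta)\ln n/n$. The hypothesis gives a constant $C$ such that
$$\mathbb E_{P_n}p\le C\,(\mathbb E_{Q_n}p^2)^{1/2}\qquad\text{whenever }\deg p\le D.\tag{7}$$

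**Bounding the spectral norm.** Under $Q_n$ we have $(\mathbb E\|A\|^j)^{1/j}\le C'\sqrt n$ for $1\le j\le n$, where $C'$ is absolute. This follows from the standard tail bound [Ver18, Corollary 4.4.8]. Apply (7) to $\mathrm{tr}A^{2j}$ with $j=\lceil\ln n\rceil$. We get $\mathbb E_{P_n}\|A\|^{2j}\le Cn(C'\sqrt n)^{2j}$. So $\|A\|\le eC'\sqrt n$ with probability $1-O(1/n)$.

Let $P'$ be $P_n$ conditioned on this event. It is $S_n$-invariant and satisfies $P'\le2P_n$ pointwise. It suffices to prove the theorem for $P'$.

**Low-degree terms.** For a set $S$ of edges, let $\chi_S(A)=\prod_{e\in S}A_e$. Define
$$p_j=\sum_{|S|=j}(\mathbb E_{P'}\chi_S)\chi_S,\qquad W_j=\mathbb E_{Q_n}p_j^2=\mathbb E_{P'}p_j.$$
Bonami's inequality [O'D14] states that $\mathbb E_{Q_n}p_j^4\le9^jW_j^2$. For $j\le d:=\lfloor\frac12\ln^4n\rfloor$, inequality (7) now gives $W_j^2\le2\,\mathbb E_{P_n}p_j^2\le2C\,3^jW_j$. Therefore
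$$\sum_{j=0}^d\rho^{2j}W_j=1+o(1).\tag{8}$$

**Truncation.** Let $\beta=\operatorname{artanh}\rho=(1+o(1))\rho$. Given $A$, the noisy graph has density
$$L_A(Y)=\prod_e(1+\rho A_eY_e)=(1-\rho^2)^{N/2}e^{\beta\langle A,Y\rangle}$$
with respect to $Q_n$. Put $\tau=(1+1/\ln n)\rho N$, and define
$$\widetilde L_A=L_A\cdot\mathbf 1[\langle A,Y\rangle\le\tau],\qquad\widetilde L=\mathbb E_{A\sim P'}\widetilde L_A.$$
Under the density $L_A$, the variable $\langle A,Y\rangle$ has mean $\rho N$ and variance at most $N$. By Chebyshev's inequality, $\mathbb E_{Q_n}\widetilde L=1-o(1)$.

It remains to show that $\mathbb E_{Q_n}\widetilde L^2\le1+o(1)$. Then $\widetilde L$ is $o(1)$-close in $L^1(Q_n)$ both to $1$ and to the density of $T_{1-\rho}P'$.

Draw $A,B$ independently from $P'$ and let $X=\langle A,B\rangle$. By invariance, Lemmas 3.2 and 3.3 apply to $X$. Set
$$\widetilde\Psi=\mathbb E_{Q_n}\widetilde L_A\widetilde L_B,\qquad \Psi=\mathbb E_{Q_n}L_AL_B=\prod_e(1+\rho^2A_eB_e)=\sum_j\rho^{2j}E_j,$$
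where $E_j=\sum_{|S|=j}\chi_S(A)\chi_S(B)$. Let $\Psi_d$ be the part of the sum with $j\le d$. Then $\widetilde\Psi\le\Psi$, and $\mathbb E\Psi_d=1+o(1)$ by (8). So it suffices to prove $\mathbb E[\widetilde\Psi-\Psi_d]\le o(1)$.

For complex $u$ we have $|\prod_e(1+uA_eB_e)|\le\exp(|u||X|+|u|^2N/2)$. Cauchy's estimate on the circle $|u|=2\rho^2$ yields
$$\rho^{2j}|E_j|\le2^{-j}F,\qquad F:=\exp\big(8|X|\ln n/n+16\ln^2n\big).$$
In particular, $\widetilde\Psi-\Psi_d\le2^{-d}F$. Let $\sigma_0=\lceil\ln^2n\rceil$ and $\sigma_1=\lfloor10^{-6}n\rfloor$. We consider three ranges of $X$.

**Small overlaps.** If $|X|<8\sigma_0n$, then $2^{-d}F\le2^{-d}e^{O(\ln^3n)}=o(1)$.

**Moderate overlaps.** Suppose $8\sigma n\le|X|<8(\sigma+1)n$ with $\sigma_0\le\sigma<\sigma_1$. Then $F\le n^{70\sigma}$. By Lemma 3.2, these ranges contribute at most $\sum_{\sigma\ge\sigma_0} n^{-30\sigma}=o(1)$.

**Large overlaps.** By Lemma 3.2, the event $|X|\ge8\sigma_1n$ has probability $e^{-\Omega(n\ln n)}$. Since $|\Psi_d|\le(N+1)^d$, the term $\Psi_d$ contributes $o(1)$ on this event. If $X<0$, then $\widetilde\Psi\le e^{\rho^2X}\le1$, which also contributes $o(1)$.

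We are left with $X=xN$ for $x\ge10^{-6}$. For any $\lambda\in[0,1]$, the truncation gives
$$\widetilde L_A\le(1-\rho^2)^{N/2}\,e^{(1-\lambda)\beta\tau}\,e^{\lambda\beta\langle A,Y\rangle}.$$
We also have $\sum_e(A_e+B_e)^2=2(1+x)N$ and $\cosh u\le e^{u^2/2}$. Hence
$$\ln\widetilde\Psi\le\rho^2N\big(-1+2(1-\lambda)+\lambda^2(1+x)+o(1)\big).$$
Choose $\lambda=1/(1+x)$ and use $2x/(1+x)\le\sqrt x$. This gives
$$\ln\widetilde\Psi\le\rho^2N\Big(\frac x{1+x}+o(1)\Big)\le\big((1-\delta/4)\sqrt x+o(1)\big)\,n\ln n.$$
By Lemma 3.3, each of the at most $N$ remaining values of $X$ contributes $e^{-\Omega(n\ln n)}$. This completes the proof. ∎

### 3.3 Sharpness

*Proof of Theorem 1.4(2).* Let $D=\lfloor\delta n/10\rfloor$. Identify the edges with distinct elements of a field of characteristic two and size at most $2N$. Choose a uniform polynomial $f$ of degree less than $D$, give edge $e$ the value $(-1)^{\mathrm{Tr}f(e)}$, and relabel the vertices at random. The resulting $P_n$ is invariant and $D$-wise uniform. Its support has size at most $n!\,(2N)^D\le n^{(1+\delta/5)n}$.

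Accept $Y$ if some $A$ in the support has $\langle A,Y\rangle\ge(1-1/\ln n)\rho N$. Under $T_{1-\rho}P_n$, this happens with probability $1-o(1)$ by Chebyshev's inequality. Under $Q_n$, Hoeffding's inequality bounds the probability for each $A$ by
$$e^{-(1-o(1))\rho^2N/2}\le n^{-(1+\delta/4-o(1))n}.$$
A union bound over the support finishes the proof. ∎
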